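# Area and mean curvature regularization is nearly minimax optimal under multiplicative Gamma noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the reconstruction error of regularizers built from the area and mean curvature of the image surface. The setting is the continuum model on the torus, with gray levels in a fixed positive interval and $n$ randomly placed samples. The area weight is bounded above and below, and the curvature penalty grows at least linearly.

Without blur, the minimax squared error on any sufficiently large sublevel set of the regularizer is $n^{-3/5}$, compared with $n^{-1/2}$ for total variation. Approximate global minimizers attain this rate with the Aubert–Aujol or the Kullback–Leibler fidelity. If the curvature penalty grows exactly linearly, the same model with a smaller regularization parameter attains the minimax rate $n^{-2/3}$ for cartoon images.

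For a blur of finite order $s$, the minimax exponent on sublevel sets is $\min\{3/(5+4s),\,2/(3+4s)\}$. It is attained with a least-squares fidelity on deconvolved data. The proofs rest on a coding theorem for graphs with bounded area and total absolute mean curvature, which requires no control of the individual principal curvatures.

## 1. Introduction

Speckle in radar, laser and ultrasound images is usually described by the model
$$y=(Au)\,\eta ,$$
where $A$ is a blur and $\eta$ is Gamma noise with mean one. The classical variational methods for recovering $u$ pair total variation (TV) with a fidelity adapted to this noise [2, 3, 4]. To reduce staircasing and loss of contrast, Zhu and Chan [5] proposed penalizing the mean curvature of the graph of $u$. Yang et al. [6] combined this curvature with the area of the graph for Gamma noise.

Yang, Ratti and Guo [1] recently made the area weight and the curvature penalty learnable. In their experiments, a geometric regularizer with about 600 parameters is competitive with a network having about $10^5$. Their theory concerns convergence of the optimization algorithm. It leaves open how accurate such a regularizer is, and whether a richer model could do substantially better.

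For TV these questions have answers. With additive noise, the minimax squared error for bounded planar images of bounded variation is $n^{-1/2}$, up to logarithms [7, 8, 9]. Under a blur of order $s$ it is $n^{-1/(2+2s)}$ [10]. Faster rates for special piecewise constant images are studied in [11]. For *cartoon images*, which are $C^2$ away from $C^2$ edges, the benchmark is $n^{-2/3}$ [12]. It is nearly attained by dictionaries designed for edges, such as curvelets and platelets [13, 14]. We know of no corresponding rate for a regularizer based on the mean curvature of the image surface.

The difficulty is geometric. The two principal curvatures can cancel in the mean curvature, which has motivated penalties on the whole Gauss map [15]. A graph of bounded energy may also have vertical walls, thin spikes and many nearly parallel sheets. The entropy bound for convex surfaces [16] does not apply to such graphs, and second-order rectifiability [17] gives no uniform approximation rate.

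This paper resolves both questions, in the worst-case sense and up to logarithmic factors, for the continuum version of the regularizer of [1]. Under the assumptions of Section 2, the squared errors below are attained and cannot be improved by any estimator.

| Images | Curvature penalty | Blur | Fidelity | Squared error |
|---|---|---|---|---|
| Large sublevel sets | at least linear | none | AA or KL | $n^{-3/5}$ |
| Cartoons | linear | none | AA or KL | $n^{-2/3}$ |
| Large sublevel sets | at least linear | order $s\le 1/4$ | least squares after deconvolution | $n^{-3/(5+4s)}$ |
| Large sublevel sets | at least linear | order $s\ge 1/4$ | least squares after deconvolution | $n^{-2/(3+4s)}$ |

On sublevel sets the exponent exceeds the TV exponent for every $s$. On cartoons, a local isotropic energy matches the directional dictionaries. The rates hold for approximate global minimizers, and we do not claim them for arbitrary critical points.

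The main step is to pass to conformal coordinates, in which the total absolute mean curvature is the $L^1$ norm of a Laplacian. Such coordinates are a standard tool when the full curvature is square integrable [18]. Here they may degenerate without bound. We control the degeneration by a decomposition into discs and necks, together with Topping's diameter inequality [19, 20]. The decomposition uses $\varepsilon$-nets [21] and a counting idea from well-separated pair decompositions [22]. The statistical part applies chaining with brackets [23] to one level set at a time.

Section 2 sets up the model, and Section 3 proves the coding theorem. Upper and lower bounds for the error follow in Sections 4 and 5. Section 6 concludes, and Appendix A states the published results that we use.

## 2. Variational modeling with area and mean curvature

### 2.1 Observations and fidelity terms

Let $\Omega=\mathbb R^2/\mathbb Z^2$ and fix $0<a_0<a$. The unknown image is a Borel function $u^*:\Omega\to[a_0,a]$. We observe the pairs $(X_q,y_q)$, where
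$$y_q=(Au^*)(X_q)\,\eta_q,\qquad q=1,\dots,n .$$
All the $X_q$ and $\eta_q$ are independent, and $\eta_q$ is Gamma distributed with mean $1$ and variance $1/L$. The average of the laws of the $X_q$ is Lebesgue measure. For example, one may draw one uniform point in each pixel. Some randomization is needed, since point samples on a fixed grid cannot in general locate an edge within a pixel [12].

**Assumption 1 (blur of order $s\ge0$).** $A$ is convolution with a probability measure $k$ whose Fourier coefficients do not vanish. Moreover,
$$|\hat k(\xi)|\le C_A(1+|\xi|)^{-s},\qquad \|A^{-1}p\|_1\le C_AK^s\|p\|_1$$
for all $\xi\in\mathbb Z^2$ and all trigonometric polynomials $p$ of degree at most $K$, where $K\ge1$.

The identity and the Bessel blurs $(I-\Delta)^{-s/2}$ satisfy this assumption. Gaussian blur does not.

When $A=I$ we use either of the two fidelities considered in [1].

- (AA-type) $\ \mathcal D(u)=\frac1n\sum_q\big(y_q/u(X_q)+\log u(X_q)\big)$.
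- (KL-type) $\ \mathcal D(u)=\frac1n\sum_q\big(u(X_q)-y_q\log u(X_q)\big)$.

### 2.2 The regularizer and the image classes

For $u\in\mathcal U:=C^\infty(\Omega;[a_0,a])$, set
$$\mathcal A(u)=\sqrt{1+|\nabla u|^2},\qquad \mathcal K(u)=\operatorname{div}\frac{\nabla u}{\mathcal A(u)},\qquad R(u)=\int_\Omega\big(\alpha_u+\psi(\mathcal K(u))\big)\mathcal A(u)\,dx .$$
Any other fixed positive constant under the square root reduces to $1$ by rescaling the gray levels.

**Assumption 2.** The weight $\alpha_u(x)$ may depend on $u$ in any way, but lies between two fixed positive constants. The penalty $\psi\ge0$ is continuous, and $\liminf_{|t|\to\infty}\psi(t)/|t|>0$.

This covers filter-based gray-level indicators that are bounded away from zero, and the penalties $\psi(t)=b|t|^p$ with $b>0$ and $p\ge1$. It excludes bounded penalties, so the radial basis expansions of [1] would need a linear tail. We say that $\psi$ has *linear growth* if also $\psi(t)\le C(1+|t|)$.

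The basic geometric quantity is
$$\mathcal G(u)=\int_\Omega(1+|\mathcal K(u)|)\,\mathcal A(u)\,dx\ \ge\ \max\{1,TV(u)\}.$$
Assumption 2 gives $R\ge c\,\mathcal G$, and linear growth gives $R\le C\mathcal G$. We consider two classes of images.

- The **sublevel set** $\mathcal B_M$ is the $L^1$ closure of $\{u\in\mathcal U:R(u)\le M\}$.
- The **cartoon class** $\mathcal C_\Lambda$, for $\Lambda\ge1$, consists of the images $f_1\mathbf 1_B+f_2\mathbf 1_{\Omega\setminus B}$. Here $f_i\in C^2(\Omega;[a_0,a])$ and $\|\nabla f_i\|_\infty+\|\nabla^2f_i\|_\infty\le\Lambda$. The set $B$ has a $C^2$ boundary, possibly empty, of length at most $\Lambda$ and reach at least $1/\Lambda$.

Both assumptions are in force throughout. The constants $c,C,n_0$ may depend on $a_0,a,L,A,R,\Lambda$, but not on $n$, $M$ or the image. The norm $\|\cdot\|_\infty$ is the supremum over all points, and $T_h(t)=\max\{-h,\min\{t,h\}\}$.

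**Proposition 1.** If $\psi$ has linear growth, then $\mathcal C_\Lambda\subset\mathcal B_{M_\Lambda}$ for some $M_\Lambda<\infty$.

*Proof.* Let $d$ be the signed distance to $\partial B$, positive in $B$. Put $\mathbf n=\nabla d$, and let $\pi_B$ be the nearest-point projection onto $\partial B$. Let $\Upsilon$ be a smooth step from $0$ to $1$ whose derivative is unimodal and supported in $[-1,1]$. Define
$$u_\delta=f_2+(f_1-f_2)\Upsilon(d/\delta).$$
Outside the strip $\{|d|<\delta\}$, the integrand of $\mathcal G(u_\delta)$ is bounded. The strip has area at most $C\delta$. Inside it, with $p=\delta^{-1}\Upsilon'(d/\delta)\,(f_1-f_2)\circ\pi_B$,
$$\nabla u_\delta=p\,\mathbf n+O(1),\qquad \nabla^2u_\delta=(\partial_{\mathbf n}p)\,\mathbf n\otimes\mathbf n+O(1/\delta).$$
We have $\mathcal K\mathcal A=\operatorname{tr}(P\nabla^2u_\delta)$, where $P=I-\mathcal A^{-2}\nabla u_\delta\otimes\nabla u_\delta$. Since $0\le P\le I$ and $\mathbf n^\top P\mathbf n\le C/(1+p^2)$,
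$$|\mathcal K|\mathcal A\le C|\partial_{\mathbf n}\arctan p|+C/\delta .$$
The variation of $\arctan p$ along a normal segment is at most $\pi$. Hence $\mathcal G(u_\delta)\le C$. Mollify $u_\delta$ and let $\delta\to0$. $\square$

## 3. Coding of image surfaces with bounded total mean curvature

Fix $u\in\mathcal U$ with graph $\Sigma\subset\Omega\times\mathbb R$, and write $G=\mathcal G(u)$. For $0<\varepsilon\le\varepsilon_0$, put
$$\beta=\log(G/\varepsilon),\qquad \rho=C_0\,\varepsilon\log(1/\varepsilon).$$
Here $C_0$ is a large absolute constant, and $\varepsilon_0$ is a small absolute constant for which $\rho\le1/10$.

### 3.1 Conformal coordinates

By uniformization, there is a smooth conformal diffeomorphism
$$\Phi:S=\mathbb C/(\mathbb Z+\omega\mathbb Z)\to\Sigma,\qquad |\omega|\ge1,\quad |\operatorname{Re}\omega|\le\tfrac12,\quad \operatorname{Im}\omega>0 .$$
Discs of radius less than $1/2$ embed in $S$, and on such a disc we lift $\Phi$ to $\mathbb R^3$. The area element is $\frac12|\nabla\Phi|^2dz$, and $|\Delta\Phi|\,dz$ is $|\mathcal K|$ times the area element. Therefore the measure
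$$\mu=\big(\tfrac12|\nabla\Phi|^2+|\Delta\Phi|\big)\,dz$$
has total mass $G$.

Each horizontal circle of $S$ has length $1$. Its image is noncontractible, so the image has length at least $1$. The Cauchy–Schwarz inequality then gives
$$|S|=\operatorname{Im}\omega\le\int_S|\partial_1\Phi|^2\le G .\tag{1}$$

An $L^1$ bound on a Laplacian does not by itself give a uniform estimate. For conformal maps, the diameter inequality supplies one.

**Lemma 2 (discs).** Let $B\subset S$ be a disc of radius at most $1/4$ with $\mu(B)\le\varepsilon$, rescaled to be the unit disc. Let $\Psi$ be the harmonic extension of $\Phi|_{\partial B}$. Then $|\nabla\Psi|\le C\sqrt\varepsilon$ on $\frac34B$, and $|\Phi-\Psi|\le C\varepsilon\log(1/\varepsilon)$ on $\frac12B$.

*Proof.* The first bound follows from $\int_B|\nabla\Psi|^2\le\int_B|\nabla\Phi|^2\le2\varepsilon$.

The difference $e=\Phi-\Psi$ is the Green potential of $\Delta\Phi$, which has $L^1$ norm at most $\varepsilon$. The Green function is bounded by $C\log(2/|z-z'|)$, and its gradient by $C/|z-z'|$. For $z\in\frac12B$ and $r=\sqrt\varepsilon$, it follows that
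$$\int_{B(z,2r)}|\nabla e|\le Cr\varepsilon,\qquad r^{-2}\int_{B(z,r)}|e|\le C\varepsilon\log(1/\varepsilon).$$
By the first estimate and the bound on $\nabla\Psi$, some circle about $z$ with radius in $[r,2r]$ has a $\Phi$-image of length at most $C\varepsilon$. Theorem A.1 gives $\operatorname{diam}\Phi(B(z,r))\le C\varepsilon$. Thus $e$ oscillates by at most $C\varepsilon$ on $B(z,r)$, and the second estimate bounds $|e(z)|$. $\square$

The *neck* of an annulus $\{r<|z-z_0|<r'\}$ is the possibly empty set $\{r/\varepsilon<|z-z_0|<\varepsilon r'\}$.

**Lemma 3 (necks).** Suppose an annulus with $0\le r<r'\le1/4$ has $\mu$-measure at most $\varepsilon$. Then the $\Phi$-image of its neck has diameter at most $C\varepsilon$.

*Proof.* We may assume that the neck is nonempty and, by exhaustion, that $r>0$. Use the coordinates $z=z_0+e^{t+i\vartheta}$, in which $\mu$ has the same form. Let $\Phi^\circ$ be $\Phi$ minus its angular mean. Let $\chi(t)$ be a standard compactly supported cutoff that equals $1$ except within distance $1$ of the two ends.

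The function $\Delta(\chi\Phi^\circ)$ is the sum of two terms. The first is $\chi\Delta\Phi^\circ$, of $L^1$ norm at most $2\varepsilon$. The second is supported in the two end zones and has $L^1$ norm at most $C\sqrt\varepsilon$, by the Poincaré inequality on circles.

The fundamental solution on the cylinder is $\frac1{4\pi}\log(\cosh t-\cos\vartheta)$. Hence
$$\partial_\vartheta(\chi\Phi^\circ)=J*\Delta(\chi\Phi^\circ),\qquad J=\frac{\sin\vartheta}{4\pi(\cosh t-\cos\vartheta)} .$$
The kernel $J$ is integrable, and $|J|\le Ce^{-|t|}$ for $|t|\ge1$. The neck lies at distance $\log(1/\varepsilon)$ from the ends. On each of the two unit bands adjacent to it, we therefore have $\iint|\partial_\vartheta\Phi|\le C\varepsilon$. So the neck lies between two circles whose images have length at most $C\varepsilon$. Apply Theorem A.1. $\square$

### 3.2 Decomposition into patches

Discs and annuli of outer radius at most $1/4$ in $S$ have VC dimension bounded by an absolute constant. Indeed, in a fundamental domain each is the trace of boundedly many planar discs or annuli. By Theorem A.2, there is a set $Z\subset S$ with
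$$\#Z\le CG\beta/\varepsilon$$
that meets every such open disc or annulus of $\mu$-measure greater than $\varepsilon$. By (1), after adding $O(G)$ points we may assume that $d(z):=\operatorname{dist}(z,Z)\le10^{-3}$ on $S$.

**Annuli.** Order $Z=\{z_1,z_2,\dots\}$ so that each $z_k$ is a point of $Z$ farthest from $\{z_1,\dots,z_{k-1}\}$. Call this distance $\varrho_k$, and set $\varrho_1=0$. For each $k$ and each $r\in\{0,5\varrho_k\}$ with $r<1/4$, take the largest annulus $\{r<|z-z_k|<r'\}$ with $r'\le1/4$ that misses $Z$.

From now on, a neck means a nonempty neck of one of these at most $2\#Z$ annuli. Lemma 3 applies to every neck. In each annulus,
$$\tfrac12|z-z_k|\le d(z)\le|z-z_k|\qquad\text{when }2r\le|z-z_k|\le r'/2 .\tag{2}$$

**Cells.** Tile $S$ by the parallelograms spanned by $1$ and $\omega/\lceil\operatorname{Im}\omega\rceil$. They have uniformly bounded eccentricity. A *cell* is a maximal closed dyadic subparallelogram $Q$ whose diameter $r_Q$ satisfies $100r_Q\le\operatorname{dist}(Q,Z)$. The cells form a Whitney decomposition of $S\setminus Z$.

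Let $z_Q$ be the center of $Q$, let $2Q$ be its concentric double, and put $B_Q=B(z_Q,8r_Q)$. Maximality gives $99r_Q\le d\le204r_Q$ on $2Q$. Consequently:

- the discs $B_Q$ have bounded overlap and miss $Z$, so $\mu(B_Q)\le\varepsilon$;
- if $2Q'$ meets $2Q$, then $r_Q/2\le r_{Q'}\le2r_Q$ and $2Q'\subset B_Q$.

Call $Q$ *idle* if $B_Q$ lies in some neck and meets no boundary circle of any neck. Otherwise call $Q$ *active*.

**Lemma 4.** There are at most $CG\beta^2/\varepsilon$ active cells.

*Proof.* We first record a property of the ordering. If $Y\subset Z$ has diameter $D>0$, then there is $k\ge2$ with
$$D/4<\varrho_k\le3D/2,\qquad Y\subset\overline B(z_k,5D/4).\tag{3}$$
To see this, take the least $j$ such that every point of $Z$ is within $D/4$ of $\{z_1,\dots,z_j\}$. Then $\varrho_k>D/4$ for $2\le k\le j$. Two points of $Y$ at distance $D$ lie within $D/4$ of distinct points $z_i,z_k$ with $i<k\le j$. This $k$ satisfies (3).

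Next, every $z\notin Z$ satisfies one of two alternatives:

1. for some $k$, $\ d(z)/400\le\varrho_k\le300\,d(z)$ and $|z-z_k|\le Cd(z)$;
2. $z$ lies in one of the annuli, with $2r\le|z-z_k|\le r'/2$.

Indeed, let $d=d(z)$, $Y=Z\cap B(z,100d)$ and $D=\operatorname{diam}Y$. If $D=0$, the second alternative holds with $r=0$. If $D\ge d/100$, then (3) gives the first. If $0<D<d/100$, take $k$ from (3) and $r=5\varrho_k$. Then $Y\subset\overline B(z_k,r)$, $\ 2r\le d\le|z-z_k|\le2d$ and $r'\ge98d$. This gives the second alternative.

By (2), each boundary circle of a neck meets $B_Q$ for only $O(1)$ cells. Every other active cell has its center outside all necks. Apply the alternatives to these centers. The first accounts for $O(1)$ cells for each $k$. In the second, $|z_Q-z_k|$ lies in $[2r,r/\varepsilon]\cup[\varepsilon r',r'/2]$. By (2), this accounts for $O(\log(1/\varepsilon))$ cells for each annulus. $\square$

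**Proposition 5.** There is a finite set $\mathcal P_\varepsilon$ of smooth maps from a closed square to $\Omega\times\mathbb R$, called *patches*, which is independent of $u$ and satisfies $\log\#\mathcal P_\varepsilon\le C\log^3(1/\varepsilon)$. For each $u$ there is a smooth map $\Phi'=\Phi+e$, with $e:S\to\mathbb R^3$ and $|e|\le\rho$, having the following properties.

1. In the affine coordinates of an active cell $Q$, the restriction $\Phi'|_Q$ is a patch.
2. Every value of $\Phi'$ outside the active cells is also taken on an edge of an active cell.
3. The $3\rho$-neighborhood of $\Phi'(S)$ has volume at most $CG\beta^3\varepsilon$.

*Proof.* Let $\Psi_Q$ be the harmonic map given by Lemma 2 on $B_Q$. On $2Q$ it is within $\varepsilon$ of its Taylor polynomial of degree $N=O(\log(1/\varepsilon))$. Identify $2Q$ with $[-1,1]^2$. The coefficients of this polynomial are then bounded by $C^N$, once the constant term is reduced modulo $\mathbb Z^2$.

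Round the coefficients to multiples of $\varepsilon/(N+1)^2$. This gives a polynomial $P_Q$ within $\rho$ of $\Phi$ on $2Q$. It belongs to a fixed set of at most $\exp(C\log^3(1/\varepsilon))$ polynomials.

Order the necks. By Lemma 3, we can assign to each neck a rounded constant that is within $\rho$ of every point of its image. If $2Q$ lies in some neck, redefine $P_Q$ as the constant of the first neck containing $2Q$.

Fix a smooth bump that is positive on $[-\frac12,\frac12]^2$ and supported in $(-1,1)^2$. Transplant it to each $2Q$ and normalize to get a partition of unity $(\varphi_Q)$ on $S\setminus Z$. Set
$$\Phi'=\sum_Q\varphi_QP_Q .$$
The sum is unambiguous in $\Omega\times\mathbb R$, because the points being averaged lie within $\rho\le1/10$ of $\Phi$. The restriction $\Phi'|_Q$ is determined by the relative positions and polynomials of $O(1)$ neighboring dyadic cells. This defines $\mathcal P_\varepsilon$ and proves property 1.

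If $Q$ is idle, all sets $2Q'$ that meet $2Q$ lie in exactly the same necks. So $\Phi'$ is constant on $2Q$. By Lemma 4, $\Phi'$ is then constant near each point of $Z$, and it extends smoothly to $S$. It is locally constant outside the union of the active cells, which is closed and nonempty. This proves property 2.

Finally, $\Psi_Q$ is $C\sqrt\varepsilon$-Lipschitz in the coordinates of $Q$. The $3\rho$-neighborhood of $\Phi'(Q)$ is therefore covered by $C(1+\varepsilon/\rho^2)$ balls of radius $C\rho$, and has volume at most $C\varepsilon\rho$. Summing over the active cells proves property 3. $\square$

### 3.3 Brackets for images and level sets

A *codebook* is a countable set with lengths $\ell\ge1$ such that $\sum e^{-\ell}\le1$. Its elements will be *brackets*: pairs of Borel functions $u^-\le u^+$, or pairs of Borel sets $F^-\subset F^+$.

**Theorem 6 (coding theorem).** Let $0<\varepsilon\le\varepsilon_0$, and let $f\in C^2(\Omega)$ satisfy $\|\nabla f\|_\infty+\|\nabla^2f\|_\infty\le\Lambda$. There are two codebooks, independent of $u$, such that the following holds for every $u\in\mathcal U$, with $G=\mathcal G(u)$ and $\beta=\log(G/\varepsilon)$.

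(a) The first contains a bracket with
$$a_0\le u^-\le u\le u^+\le a,\qquad\|u^+-u^-\|_1\le CG\beta^3\varepsilon,\qquad \ell\le CG\beta^5/\varepsilon .$$

(b) Let $E_t=\{u>f+t\}$ for $|t|\le a$. There is a step function $t\mapsto(F_t^-,F_t^+)$ into the second codebook, with lengths $\ell_t$, such that $F_t^-\subset E_t\subset F_t^+$ and
$$\int_{-a}^a|F_t^+\setminus F_t^-|\,dt\le CG\beta^3\varepsilon,\qquad \int_{-h}^h\ell_t\,dt\le CG\beta^6\big(1+\sqrt{h/\varepsilon}\,\big)\quad(0<h\le a).$$

*Proof.* Let $N$ be the closed $2\rho$-neighborhood of $\Phi'(S)$.

**1. The patches determine the two sides of $\Sigma$.** A point outside $N$ is at distance more than $\rho$ from the straight homotopy between $\Phi$ and $\Phi'$. Consider a path joining two such points. By homotopy invariance, its intersection numbers modulo $2$ with $\Phi$ and with $\Phi'$ agree. The first is zero exactly when the two points lie on the same side of $\Sigma$.

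Choose the path transversal to the active patches and disjoint from the images of their edges. By property 2 of Proposition 5, the second number is the total count of intersections with the active patches, modulo $2$. It depends only on the list, with multiplicities, of the patches that the path meets.

**2. Proof of (a).** Let $E$ be the subgraph of $u$. Join points to the plane $\{x_3=a+1\}$ and apply Step 1. This shows that the list of all active patches determines both $N$ and $E\setminus N$.

Define $u^-(x)-a_0$ and $u^+(x)-a_0$ as the measures of the sections of $E\setminus N$ and $E\cup N$ along $\{x\}\times[a_0,a]$. Then $u^-\le u\le u^+$ and $\|u^+-u^-\|_1\le|N|$. Give a list of $b$ patches the length $C(1+b)\log^3(1/\varepsilon)$. Lemma 4 and Proposition 5 now yield (a).

**3. Brackets for one level.** Put $t'=\varepsilon\lfloor t/\varepsilon\rfloor$, and let $\Pi$ be the graph of $f+t'$. Say that an active cell is *hit at level $t$* if its patch comes within $2\rho$ of $\Pi$. Let $b_t$ be the number of hit cells, and define
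$$N_t=\{x:(x,f(x)+t')\in N\},\qquad F_t^-=E_t\setminus N_t,\qquad F_t^+=E_t\cup N_t .$$
The set $N_t$ is determined by $t'$ and the hit patches. Since $\rho\ge\varepsilon$, a point $x\notin N_t$ belongs to $E_t$ exactly when $(x,f(x)+t')$ lies below $\Sigma$. In particular, the bracket is a step function of $t$.

The surface $\Pi$ is connected, so Step 1 applies with paths that stay within $\rho$ of $\Pi$. These paths meet only hit patches. Thus the bracket is determined by $t'$, the list of hit patches and one further bit. We may therefore take
$$\ell_t=C(1+b_t)\log^3(1/\varepsilon).$$
The map $(x,t)\mapsto(x,f(x)+t)$ preserves volume. Hence property 3 of Proposition 5 gives $\int|N_t|\,dt\le CG\beta^3\varepsilon$.

**4. Counting the hit cells.** Let $g=\Phi_3-f(\Phi_1,\Phi_2)$. If $Q$ is hit at level $t$, then $t$ is within $C\rho$ of $g(Q)$. Therefore
$$\int_{-h}^hb_t\,dt\le\sum_{Q\text{ active}}\big(\operatorname{osc}_Q T_hg+C\rho\big).\tag{4}$$
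By Lemma 2 and a first-order Taylor expansion of $f$, the function $g$ is within $C\rho$ of a harmonic function on $\frac12B_Q$. We now use the Courant–Lebesgue argument. Averaging over radii in $[r_Q,2r_Q]$ gives a circle about $z_Q$ on which $T_hg$ oscillates by at most $C\|\nabla T_hg\|_{L^2(B_Q)}$. The maximum principle then gives
$$\operatorname{osc}_QT_hg\le C\|\nabla T_hg\|_{L^2(B_Q)}+C\rho .$$
By the chain rule, $|\Delta g|\,dz\le C\mu$. Hence
$$\int_S|\nabla T_hg|^2=-\int_S(T_hg)\,\Delta g\le ChG .$$
Insert these bounds in (4). The Cauchy–Schwarz inequality, bounded overlap and Lemma 4 give
$$\int_{-h}^hb_t\,dt\le CG\big(\beta\sqrt{h/\varepsilon}+\beta^3\big).$$
This proves (b). $\square$

**Remark 1.** At accuracy $\varepsilon$, the whole surface costs about $\varepsilon^{-1}$ bits, while a typical level set costs only about $\varepsilon^{-1/2}$. Balancing the two descriptions produces the exponent $3/5$. The factor $\sqrt h$ in (b) produces the improvement to $2/3$ on cartoons.

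## 4. Error analysis of the variational models

### 4.1 Uniform bounds for the noise

**Definition 1.** A random finite signed measure $\zeta$ on $\Omega$ is a *noise of amplitude* $\kappa\ge1$ if, for every bounded Borel function $g$ and every $\tau\ge1$, the inequalities
$$|\zeta(g)|\le\kappa\Big(\|g\|_2\sqrt{\tfrac\tau n}+\|g\|_\infty\tfrac\tau n\Big),\qquad |\zeta|(|g|)\le\kappa\Big(\|g\|_1+\|g\|_\infty\tfrac\tau n\Big)\tag{5}$$
hold with probability at least $1-4e^{-\tau}$.

The two measures
$$\zeta_1=\frac1n\sum_q\delta_{X_q}-dx,\qquad \zeta_2=\frac1n\sum_qy_q\delta_{X_q}-(Au^*)\,dx$$
are noises of bounded amplitude. Indeed, $\sum_q\mathbb E|y_qg(X_q)|^j\le n\,j!\,C^j\|g\|_2^2\|g\|_\infty^{j-2}$ for $j\ge2$, and likewise with $1$ in place of $y_q$. Theorem A.3 gives the first inequality in (5). The second follows from $|\zeta_i|(|g|)\le\zeta_i(|g|)+C\|g\|_1$ and $\|g\|_2^2\le\|g\|_1\|g\|_\infty$.

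By Young's inequality, convolution with a fixed kernel multiplies the bounds in (5) by at most the $L^1$ norm of the kernel. In the rest of this section, $n\ge n_0$.

**Lemma 7.** Let $\zeta$ be a noise of amplitude $\kappa$, and let $f$ and $E_t$ be as in Theorem 6. Let $0<h\le a$ and $n^{-2/3}\le\varepsilon\le\varepsilon_0$. Fix a signed measure $\nu$ and Borel functions $w_t,g_t$ with $|\nu|(\Omega),\|w_t\|_\infty,\|g_t\|_\infty\le C$. Assume that $t\mapsto(w_t,g_t)$ is a step function with at most $n^2$ values, and put
$$D_t=w_t\,(\nu*\mathbf 1_{E_t})-g_t .$$
With probability at least $1-n^{-2}$, the following holds for all $u\in\mathcal U$ and all $\theta>0$:
$$\int_{-h}^h|\zeta(D_t)|\,dt\le\theta\int_{-h}^h\|D_t\|_2^2\,dt+C\,\mathcal G(u)\log^7\!n\,\Big(\theta\varepsilon+\frac{\kappa^2(1+\sqrt{h/\varepsilon})}{\theta n}+\frac{\kappa}{n^{2/3}}\Big).$$

*Proof.* By (5), we may assume that $|\zeta|(\Omega)\le C\kappa$. This settles the case $G=\mathcal G(u)>n$, so let $G\le n$.

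Put $\varepsilon_i=2^{-i}\varepsilon$, stopping at the first index $I$ with $\varepsilon_I\le n^{-2/3}$. Let $F^\pm_{t,i}$ be the brackets of Theorem 6(b) at accuracy $\varepsilon_i$, with lengths $\ell_{t,i}$. Write
$$\delta_{t,i}=|F^+_{t,i}\setminus F^-_{t,i}|,\qquad \tau_{t,i}=\ell_{t,i}+10\log n .$$
Let $D_{t,i}$ be $D_t$ with $E_t$ replaced by $F^-_{t,i}$. Then
$$D_t=D_{t,0}+\sum_{i<I}(D_{t,i+1}-D_{t,i})+(D_t-D_{t,I}).$$
Apply the first inequality in (5) to $D_{t,0}$ with $\tau=\tau_{t,0}$, and to each increment with $\tau=\tau_{t,i}+\tau_{t,i+1}$. The last term is bounded pointwise by $C|\nu|*\mathbf 1_{F^+_{t,I}\setminus F^-_{t,I}}$. Apply the second inequality in (5) to this function with $\tau=\tau_{t,I}$.

Since $\sum e^{-\ell}\le1$, a union bound makes all these inequalities hold simultaneously, for all brackets and all values of $(w_t,g_t)$, with the stated probability. Thus
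$$\frac{|\zeta(D_t)|}{C\kappa}\le\big(\|D_t\|_2+\delta_{t,0}^{1/2}\big)\sqrt{\frac{\tau_{t,0}}n}+\sum_{i<I}\sqrt{\frac{(\delta_{t,i}+\delta_{t,i+1})(\tau_{t,i}+\tau_{t,i+1})}n}+\sum_{i\le I}\frac{\tau_{t,i}}n+\delta_{t,I}.$$
With $b_i=1+\sqrt{h/\varepsilon_i}$, Theorem 6(b) gives
$$\int_{-h}^h\delta_{t,i}\,dt\le CG\varepsilon_i\log^3n,\qquad\int_{-h}^h\tau_{t,i}\,dt\le CGb_i\log^6n .$$
Moreover, $\varepsilon_ib_i\le\varepsilon b_0$, $\ b_i\le Cn^{1/3}$ and $I\le C\log n$. Integrate in $t$ and use the Cauchy–Schwarz inequality. With $V=\int_{-h}^h\|D_t\|_2^2\,dt$, we obtain
$$\int_{-h}^h|\zeta(D_t)|\,dt\le C\kappa\sqrt{\frac{VGb_0\log^6n}{n}}+C\kappa G\log^7\!n\,\Big(\sqrt{\frac{\varepsilon b_0}n}+n^{-2/3}\Big).$$
The arithmetic–geometric mean inequality completes the proof. $\square$

**Proposition 8.** Let $\zeta$ be a noise of amplitude $\kappa$. Fix $c_1>0$ and $\phi\in C^2(\mathbb R)$ with $\phi'$ and $\phi''$ bounded. With probability at least $1-Cn^{-2}\log n$, all $u\in\mathcal U$ satisfy
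$$|\zeta(\phi(u)-\phi(u^*))|\le c_1\|u-u^*\|_2^2+C\,\mathcal G(u)\,r\log^8n$$
in each of the following cases, where $C$ also depends on $c_1$ and $\phi$.

(a) The image $u^*$ is arbitrary, $(\kappa^2/n)^{2/5}\le\varepsilon_0$, and $r=(\kappa^2/n)^{3/5}+\kappa n^{-2/3}$.

(b) The image $u^*$ belongs to $\mathcal C_\Lambda$, $\ \kappa\le C$, and $r=n^{-2/3}$.

*Proof.* As before, we may assume that $|\zeta|(\Omega)\le C\kappa$ and $G=\mathcal G(u)\le n$. Changing the integrand uniformly by $O(1/n)$ then costs only $O(\kappa/n)$.

(a) After rounding, we may assume that $u^*$ takes $O(n)$ values. Let $h=(\kappa^2/n)^{1/5}$. We separate the small and large errors by writing
$$\phi(u)-\phi(u^*)=\Theta(u)+\int_0^a\phi'(t)D_t\,dt,$$
where
$$\Theta(u)=\phi\big(u^*+T_h(u-u^*)\big)-\phi(u^*),\qquad D_t=\mathbf 1_{\{|u^*-t|>h\}}\big(\mathbf 1_{\{u>t\}}-\mathbf 1_{\{u^*>t\}}\big).$$

For the large errors,
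$$\int\|D_t\|_2^2\,dt=\int_\Omega(|u-u^*|-h)_+\le\|u-u^*\|_2^2/h .$$
Apply Lemma 7 on the whole range $[-a,a]$ with $f=0$, $\nu=\delta_0$, $\varepsilon=h^2$ and $\theta=ch$, where $c$ is small. Since $\kappa^2/n=h^5$, this part contributes at most
$$\tfrac{c_1}4\|u-u^*\|_2^2+CG(h^3+\kappa n^{-2/3})\log^7n .$$

For the small errors, take the brackets $u_i^\pm$ of Theorem 6(a) at $\varepsilon_i=2^{-i}h^2$. Stop at the first $I$ with $\varepsilon_I\le\sqrt{h/n}$, noting that $\sqrt{h/n}\le h^3$. We have $|\Theta(u)|\le C\min\{h,|u-u^*|\}$ and
$$|\Theta(u)-\Theta(u_i^-)|\le C\min\{h,u_i^+-u_i^-\}.$$
The right side has $L^1$ norm at most $CG\varepsilon_i\log^3n$ and squared $L^2$ norm at most $ChG\varepsilon_i\log^3n$. The lengths are at most $CG\varepsilon_i^{-1}\log^5n$. The telescoping sum and union bound from the proof of Lemma 7 give
$$|\zeta(\Theta(u))|\le C\kappa\|u-u^*\|_2\sqrt{\frac{G\log^5n}{h^2n}}+C\kappa G\log^6\!n\,\Big(\sqrt{\frac hn}+\frac h{\varepsilon_In}+\varepsilon_I\Big).$$
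Since $\kappa\sqrt{h/n}=\kappa^2/(h^2n)=h^3$, this is at most $\frac{c_1}4\|u-u^*\|_2^2+CGh^3\log^6n$.

(b) Treat $B$ and $\Omega\setminus B$ separately. Let $B'$ be one of them, so that $u^*=f$ on $B'$ with $f\in\{f_1,f_2\}$. Writing $\bar t=\lfloor nt\rfloor/n$, we have
$$\mathbf 1_{B'}(\phi(u)-\phi(u^*))=\int_{-a}^aD_t\,dt+O(1/n),\qquad D_t=\mathbf 1_{B'}\,\phi'(f+\bar t)\,(\mathbf 1_{E_t}-\mathbf 1_{\{t<0\}}).$$
Split $[-a,a]$ into a central interval $\{|t|\le h\}$ with $h\asymp n^{-1/3}$ and $O(\log n)$ dyadic layers $\{h/2<|t|\le h\}$. On each piece apply Lemma 7, setting $D_t=0$ off the piece, with
$$\theta=ch,\qquad\varepsilon=an^{-2/3}/h .$$
Then $1+\sqrt{h/\varepsilon}\le Chn^{1/3}$. So the last term in Lemma 7 is at most $CGn^{-2/3}\log^7n$.

On the central interval, $\theta\int\|D_t\|_2^2\,dt\le Ch^2\le Cn^{-2/3}$. On the layers, $\theta\le2c|t|$, and $D_t(x)$ vanishes unless $|t|\le|u(x)-u^*(x)|$. The terms $\theta\int\|D_t\|_2^2\,dt$ from all layers therefore sum to at most $Cc\|u-u^*\|_2^2$. Choose $c$ small. $\square$

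### 4.2 Denoising with the AA-type and KL-type fidelities

**Theorem 9 (denoising).** Let $A=I$ and $F=\mathcal D+\lambda R$, where $\mathcal D$ is the AA-type or the KL-type fidelity. Assume one of the following.

(a) $u^*\in\mathcal B_M$ and $\lambda=n^{-3/5}\log^9n$.

(b) $\psi$ has linear growth, $u^*\in\mathcal C_\Lambda$, $M=M_\Lambda$ and $\lambda=n^{-2/3}\log^9n$.

Then, for $n\ge n_0$ and with probability at least $1-1/n$,
$$\|u-u^*\|_2^2\le C\big(\lambda M+F(u)-\inf\nolimits_{\mathcal U}F\big)\qquad\text{for all }u\in\mathcal U.\tag{6}$$
In particular, every estimator $\hat u\in\mathcal U$ with $F(\hat u)\le\inf_{\mathcal U}F+\lambda$ satisfies $\mathbb E\|\hat u-u^*\|_2^2\le C(1+M)\lambda$.

*Proof.* By Proposition 1, $u^*\in\mathcal B_M$ in both cases. Choose $u_j\in\mathcal U$ with $R(u_j)\le M$ and $u_j\to u^*$ almost everywhere. Almost surely, this convergence holds at every $X_q$. Hence
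$$\inf\nolimits_{\mathcal U}F\le\mathcal D(u^*)+\lambda M .\tag{7}$$
Each summand of $\mathcal D$ has the form $\phi_1(u)+y\,\phi_2(u)$. Extend $\phi_1$ and $\phi_2$ from $[a_0,a]$ to $\mathbb R$ with bounded first and second derivatives. Then
$$\mathcal D(u)-\mathcal D(u^*)=\int_\Omega\int_{u^*(x)}^{u(x)}\frac{v-u^*(x)}{v^p}\,dv\,dx+\sum_{i=1}^2\zeta_i\big(\phi_i(u)-\phi_i(u^*)\big),$$
where $p=2$ for AA and $p=1$ for KL. The first term is at least $c\|u-u^*\|_2^2$. Proposition 8 with $c_1=c/4$ gives
$$\mathcal D(u)-\mathcal D(u^*)\ge\frac c2\|u-u^*\|_2^2-\frac{C\lambda}{\log n}\,\mathcal G(u).$$
Since $R\ge c\,\mathcal G$, the last term is at most $\lambda R(u)$ in absolute value for $n\ge n_0$. Together with (7), this proves (6). The exceptional event contributes at most $a^2/n$ to the expectation. $\square$

**Remark 2.** In case (b), the event in the proof does not depend on $R$. The bound therefore also covers weights and penalties learned from data, provided that $c\,\mathcal G\le R\le C\mathcal G$ with fixed constants.

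### 4.3 Deblurring

Define
$$\gamma(s)=\min\Big\{\frac3{5+4s},\frac2{3+4s}\Big\}.$$
The first entry is the smaller one exactly when $s<1/4$.

Fix an even smooth function $\chi$ that equals $1$ on the unit disc and is supported in the disc of radius $2$. Let $V_j$ be the trigonometric polynomial with coefficients $\chi(2^{-j}\xi)$. Then $\|V_j\|_1\le C$ and $\|v-V_j*v\|_1\le C2^{-j}TV(v)$. Consequently,
$$\|v-V_j*v\|_2^2\le C2^{-j}\|v\|_\infty TV(v).\tag{8}$$
With $J=\lceil\gamma(s)\log_2n\rceil$, define the deconvolved data
$$\tilde y(x)=\frac1n\sum_qy_q\,(A^{-1}V_J)(x-X_q).$$

**Theorem 10 (deblurring).** Let $A$ be a blur of order $s$, let $u^*\in\mathcal B_M$, and put
$$F(u)=\|u-\tilde y\|_2^2+\lambda R(u),\qquad \lambda=n^{-\gamma(s)}\log^9n .$$
Then both conclusions of Theorem 9 hold.

*Proof.* Write $r=n^{-\gamma(s)}$ and $J_1=\lfloor\frac2{5+4s}\log_2n\rfloor\le J$. We decompose
$$\tilde y-u^*=(V_J*u^*-u^*)+\zeta^{\rm low}+\sum_{J_1<j\le J}\zeta^{(j)},$$
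where
$$\zeta^{\rm low}=(A^{-1}V_{J_1})*\zeta_2,\qquad\zeta^{(j)}=\big(A^{-1}(V_j-V_{j-1})\big)*\zeta_2 .$$
By Assumption 1, these are noises of amplitudes $C2^{J_1s}$ and $C2^{js}$. Since $(1+s)\gamma(s)\le2/3$, each of these amplitudes $\kappa$ satisfies $\kappa n^{-2/3}\le Cr$.

*Bias.* We have $TV(u^*)\le CM$, so (8) gives $\|V_J*u^*-u^*\|_2^2\le CMr$.

*Low frequencies.* Here $\kappa^2/n\asymp n^{-5/(5+4s)}$. Proposition 8(a) with $\phi(v)=v$ gives
$$|\zeta^{\rm low}(u-u^*)|\le\tfrac18\|u-u^*\|_2^2+C\,\mathcal G(u)\,r\log^8n .$$

*High frequencies.* Put $\nu=\delta_0-V_{j-2}$. The Fourier supports show that $\zeta^{(j)}(v)=\zeta^{(j)}(\nu*v)$ for every $v$. Write $u=\int_0^a\mathbf 1_{\{u>t\}}\,dt$. By (8) and the coarea formula,
$$\int\|\nu*\mathbf 1_{\{u>t\}}\|_2^2\,dt\le C2^{-j}\mathcal G(u).$$
Apply Lemma 7 with $f=0$, $h=a$, $w_t=1$, $g_t=0$, $\varepsilon=2^{-j}$ and $\theta=\kappa2^{3j/4}n^{-1/2}$. This gives
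$$|\zeta^{(j)}(u)|\le C\,\mathcal G(u)\big(2^{j(s-1/4)}n^{-1/2}+r\big)\log^7n .$$
The first term in parentheses is bounded by its value at $j=J_1$ if $s\le1/4$, and at $j=J$ if $s\ge1/4$. In both cases it is at most $Cr$. Since $\zeta^{(j)}$ is a bounded function, the estimate passes to the $L^1$ limit $u^*$, with $CM$ in place of $\mathcal G(u)$.

Combining the three estimates, we obtain
$$\|u-\tilde y\|_2^2-\|u^*-\tilde y\|_2^2\ge\tfrac12\|u-u^*\|_2^2-C(\mathcal G(u)+M)\,r\log^8n .$$
Also, $\inf_{\mathcal U}F\le\|u^*-\tilde y\|_2^2+\lambda M$. We conclude as in Theorem 9. $\square$

## 5. Optimality of the rates

The lower bounds on $\mathcal B_M$ come from perturbing the profile of a steep ramp.

**Theorem 11 (lower bounds).** There is $M_0$ such that, for $M\ge M_0$, a blur of order $s$ and $n\ge n_0$,
$$\inf_{\hat u}\sup_{u^*\in\mathcal B_M}\mathbb E\|\hat u-u^*\|_2^2\ge c\,n^{-\gamma(s)},$$
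where the infimum is over all estimators. For $A=I$, the corresponding minimax risk over $\mathcal C_\Lambda$ is at least $c\,n^{-2/3}$.

*Proof.* The Kullback–Leibler divergence between Gamma laws of shape $L$ and means $v,v'$ is $L(v/v'-1-\log(v/v'))$. So the divergence between the data laws of two images $u,u'$ is at most $Cn\|A(u-u')\|_2^2$.

**1. A family of ramps.** Let $\bar a=(a_0+a)/2$, and fix a small $c_0>0$. For $0<w\le1$, choose a smooth periodic profile $U_w(x_2)$ with values in $[a_0,a]$ that equals $\bar a+x_2/w$ on $[0,c_0w]$. Its graph can be given length and curvature bounded independently of $w$. To do this, continue the segment by smoothed arcs of radius about $c_0$ until they are horizontal, and join the two ends by a gentle slope.

Fix an integer $N\ge s$ and a nonzero $\varphi_0\in C_c^\infty((0,1)^2)$. Let $\varphi=\partial_2^N\varphi_0$, scaled so that $|\partial_2\varphi|\le1/2$. For $\delta/c_0\le w\le\sqrt\delta$, define
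$$g_{ij}(x)=\frac\delta w\,\varphi\Big(\frac{x_1}{\sqrt\delta}-i,\frac{x_2}\delta-j\Big),\qquad u_\sigma=U_w+\sum_{i,j}\sigma_{ij}\,g_{ij}.$$
Here $\sigma_{ij}\in\{0,1\}$, $\ 0\le i<\lfloor\delta^{-1/2}\rfloor$ and $0\le j<\lfloor c_0w/\delta\rfloor$. The $g_{ij}$ have disjoint supports.

**2. The energy is bounded.** On the strip $0\le x_2\le c_0w$, the function $u_\sigma$ increases in $x_2$ and has the same end values as $U_w$. So $u_\sigma\in\mathcal U$. By the inverse function theorem, its graph over the strip has the form
$$x_2=w(x_3-\bar a)+\delta\,\Gamma_\sigma\Big(\frac{x_1}{\sqrt\delta},\frac{w(x_3-\bar a)}\delta\Big),\qquad\|\Gamma_\sigma\|_{C^2}\le C .$$
Since $w^2\le\delta$, the right side has bounded first and second derivatives in $(x_1,x_3)$. The whole graph therefore has bounded area and bounded principal curvatures. Hence $R(u_\sigma)\le M_0$.

**3. Testing.** There are $m\asymp w\delta^{-3/2}$ bumps, and
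$$\|g_{ij}\|_2^2\asymp\delta^{7/2}/w^2,\qquad\sum_{i,j}\|g_{ij}\|_2^2\asymp\delta^2/w .$$
Each bump has the form $g_{ij}=\delta^N\partial_2^N\tilde g$ with $\|\tilde g\|_2\le C\|g_{ij}\|_2$. Use this representation at frequencies $|\xi|\le1/\delta$, and the decay of $\hat k$ at all frequencies. This gives $\|Ag_{ij}\|_2\le C\delta^s\|g_{ij}\|_2$.

By Theorem A.4, the risk is at least $c\delta^2/w$ whenever $n\delta^{7/2+2s}/w^2\le C$. We make two choices.

- With $w=\sqrt\delta$ and $\delta=n^{-2/(5+4s)}$, the bound is $cn^{-3/(5+4s)}$.
- With $w=\delta/c_0$ and $\delta=n^{-2/(3+4s)}$, the bound is $cn^{-2/(3+4s)}$.

**4. Cartoons.** This bound is classical [12]. Add to the constant $\bar a$ a grid of disjoint smooth bumps of width $n^{-1/6}$ and height $cn^{-1/3}$. The resulting images lie in $\mathcal C_\Lambda$. There are about $n^{1/3}$ bumps, each of squared norm comparable to $1/n$. Theorem A.4 gives the bound $cn^{-2/3}$. $\square$

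The same arguments determine the metric entropy of the sublevel sets.

**Corollary 12.** Let $M\ge M_0$, and let $\mathcal N(r)$ be the least number of $L^2$ balls of radius $r$ that cover $\mathcal B_M$. For small $r$,
$$c\,r^{-4/3}\le\log\mathcal N(r)\le C_M\,r^{-4/3}\log^C(1/r).$$

*Proof.* For the lower bound, use the family above with $w=\sqrt\delta$. By the Varshamov–Gilbert bound, it contains $e^{c/\delta}$ images at mutual distance at least $c\delta^{3/4}$.

For the upper bound, it suffices to cover the images $u\in\mathcal U$ with $R(u)\le M$. Write $\lesssim$ for inequality up to a factor $C_M\log^C(1/r)$. First record the bracket of Theorem 6(a) at $\varepsilon=r^{4/3}$.

Next, for each $h=2^{-j}a\ge r^{2/3}$, apply Theorem 6(b) with $f=0$ and $\varepsilon=r^2/h$. By averaging, there is $t_0\in[0,h)$ for which the brackets at the levels $t_0+ih$, $0\le i<2^j$, satisfy
$$\sum_i\ell_i\lesssim\frac1{r\sqrt h}\le r^{-4/3},\qquad\sum_i|F_i^+\setminus F_i^-|\lesssim\frac{r^2}{h^2}.$$
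Record these brackets too. The logarithm of the number of possible records is $\lesssim r^{-4/3}$.

If $u$ and $v$ have the same record, then $\|u-v\|_1\lesssim r^{4/3}$, and $|\{|u-v|>2h\}|\lesssim r^2/h^2$ for every such $h$. Hence
$$\|u-v\|_2^2\le4r^{2/3}\|u-v\|_1+\sum_h16h^2\,|\{|u-v|>2h\}|\lesssim r^2 .$$
Adjusting $r$ by a logarithmic factor completes the proof. $\square$

## 6. Conclusions

A bound on the area and total absolute mean curvature of the image surface gives a polynomially faster minimax rate than a bound on total variation. This holds for denoising and for every blur satisfying Assumption 1. With a linearly growing curvature penalty, the variational denoiser is also minimax optimal on cartoon images up to logarithms. On that class, no method, whatever its number of parameters, improves the worst-case error by more than a logarithmic factor.

These results concern approximate global minimizers of the continuum energy. It remains open whether the finite-difference mirror descent scheme of [1] attains the same rates. It also remains open whether the deblurring rate can be attained with the AA-type fidelity.

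## Appendix A. Auxiliary results

**Theorem A.1 (diameter inequality; [19] for closed surfaces, [20] with boundary).** Let $\Sigma_0$ be a compact connected surface with boundary, smoothly immersed in $\mathbb R^3$, with mean curvature $H$. There is an absolute constant $C$ such that its image has diameter at most
$$C\Big(\int_{\Sigma_0}|H|+\operatorname{length}(\partial\Sigma_0)\Big).$$

**Theorem A.2 ($\varepsilon$-nets; [21], [24, Theorem 10.2.4]).** Consider a probability measure and a family of measurable sets of VC dimension at most $D$. For every $m\ge2$, there is a set of at most $C_Dm\log m$ points that meets each member of measure at least $1/m$.

**Theorem A.3 (Bernstein's inequality; [25, Theorem 2.10]).** Let $Y_q$ be independent, with $\sum_q\mathbb E|Y_q|^j\le\frac12j!\,vb^{j-2}$ for all integers $j\ge2$. Then, with probability at least $1-2e^{-\tau}$,
$$\Big|\sum_q(Y_q-\mathbb EY_q)\Big|\le\sqrt{2v\tau}+b\tau .$$

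**Theorem A.4 (Assouad's lemma and the Varshamov–Gilbert bound; [26, Theorem 2.12 and Lemma 2.9]).** Let $u_\sigma=u_0+\sum_{i=1}^m\sigma_ig_i$ for $\sigma\in\{0,1\}^m$, where the $g_i$ have disjoint supports. Suppose that changing one coordinate of $\sigma$ gives data laws with Kullback–Leibler divergence at most $C_1$. Then every estimator satisfies
$$\max_\sigma\mathbb E_\sigma\|\hat u-u_\sigma\|_2^2\ge c(C_1)\sum_i\|g_i\|_2^2 .$$
Moreover, for $m\ge8$, the cube $\{0,1\}^m$ contains at least $2^{m/8}$ points at mutual Hamming distance at least $m/8$.

## References

1. S. Yang, L. Ratti, Z. Guo. A geometry-based deep equilibrium model for image restoration under multiplicative Gamma noise. arXiv:2608.04944, 2026.
2. L. Rudin, P.-L. Lions, S. Osher. Multiplicative denoising and deblurring: theory and algorithms. In *Geometric Level Set Methods in Imaging, Vision, and Graphics*. Springer, 2003.
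3. G. Aubert, J.-F. Aujol. A variational approach to removing multiplicative noise. *SIAM J. Appl. Math.* 68, 2008.
4. G. Steidl, T. Teuber. Removing multiplicative noise by Douglas–Rachford splitting methods. *J. Math. Imaging Vision* 36, 2010.
5. W. Zhu, T. Chan. Image denoising using mean curvature of image surface. *SIAM J. Imaging Sci.* 5, 2012.
6. S. Yang, Z. Guo, J. Li, F. Song, W. Yao. Mixed geometry information regularization for image multiplicative denoising. arXiv:2412.16445, 2024.
7. J.-C. Hütter, P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.
8. V. Sadhanala, Y.-X. Wang, R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS*, 2016.
9. A. J. Hu, A. Green, R. J. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514, 2022.
10. M. del Álamo, A. Munk. Total variation multiscale estimators for linear inverse problems. *Inf. Inference* 9, 2020.
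11. T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.
12. A. P. Korostelev, A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
13. E. J. Candès, D. L. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57, 2004.
14. R. Willett, R. Nowak. Platelets: a multiscale approach for recovering edges and surfaces in photon-limited medical imaging. *IEEE Trans. Med. Imaging* 22, 2003.
15. H. Su. Gauss-map variation for image denoising: geometric analysis and an Anderson-accelerated majorization–minimization method. arXiv:2610.05801, 2026.
16. E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
17. U. Menne. Second order rectifiability of integral varifolds of locally bounded first variation. *J. Geom. Anal.* 23, 2013.
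18. S. Müller, V. Šverák. On surfaces of finite total curvature. *J. Differential Geom.* 42, 1995.
19. P. Topping. Relating diameter and mean curvature for submanifolds of Euclidean space. *Comment. Math. Helv.* 83, 2008.
20. T. Miura. A diameter bound for compact surfaces and the Plateau–Douglas problem. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 23, 2022.
21. D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
22. P. B. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 1995.
23. S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.
24. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
25. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
26. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
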